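\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Op}{O_{\mathrm P}}
\newcommand{\op}{o_{\mathrm P}}
\newcommand{\calG}{\mathcal G}
\newcommand{\calF}{\mathcal F}
\newcommand{\calT}{\mathcal T}
\newcommand{\calE}{\mathcal E}
\newcommand{\calN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\allowdisplaybreaks

\begin{document}
\title[Many APEs with large clusters]{Many average partial effects with large clusters:\\ root-$n$ simultaneous inference and its limits}
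\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct simultaneous confidence intervals for the average partial effects of an $s$-sparse Logit model with $p$ covariates, from $n$ observations in $G$ clusters of size at most $\bar n$. Outcomes may be arbitrarily dependent within clusters, $\bar n$ may diverge, and the inverse Hessian may be dense. When the covariates consist of a cluster-level component and light-tailed idiosyncratic components, sparsity and cluster size enter additively. Up to logarithms, the multiplier cluster bootstrap is asymptotically exact if $s+\bar n=o(\sqrt n)$ and the outcomes have nondegenerate conditional covariance. Its intervals have average length $O(\sqrt{\log p/n})$ in place of $\sqrt{\log p/G}$. For comparable cluster sizes and polynomially growing sparsity, we show that the minimax average length of simultaneous intervals is of exact order $\sqrt{\log p/n}+s\log p/n+\log p/G$.
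\end{abstract}
\maketitle

\section{Introduction}

Logit models with many covariates are often fitted to clustered data and reported through their average partial effects (APEs). \citet[Theorem 5.1]{Chiang18} proved a uniform Bahadur representation for estimators of all $p$ APEs, together with the validity of a multiplier cluster bootstrap. That theorem has three main restrictions. Cluster sizes are bounded by a constant. The rows of the inverse Hessian, and the coefficients of further auxiliary regressions, are approximately sparse. The sparsity satisfies $s\log p=o(\sqrt G)$, where $G$ is the number of clusters.

The natural way to admit clusters of growing size $\bar n=n/G$ is to treat each cluster as a single observation. This leads to intervals of length $\sqrt{\log p/G}$ and, ignoring logarithms, to the requirement $s\sqrt{\bar n}=o(\sqrt n)$. One might expect that nothing better is possible if the dependence among outcomes is left unrestricted.

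We show that much more is possible when the covariates have idiosyncratic variation within clusters. The requirement becomes $s+\bar n=o(\sqrt n)$ up to logarithms, and the average length of the intervals becomes $\sqrt{\log p/n}$. Only the regression coefficient has to be sparse. A matching lower bound shows that neither $s$ nor $\bar n$ can be taken polynomially larger.

\section{Motivation: Text Regression with Long Threads}\label{sec:motivation}

In the text regression of \citet{Wu18}, as analyzed by \citet{Chiang18}, observations are forum posts and clusters are threads. Posts in a thread share a topic, which moves both their words and their outcomes. A stylized version, which is also the form of the simulation design in \citet{Chiang18}, writes the covariates other than the intercept as $B_g+R_{ig}$, with a thread component $B_g$ and a post component $R_{ig}$.

Let these components be independent standard normal vectors and let every thread have $\bar n$ posts. Let the outcomes be fair coins, independent of the covariates, with correlation $1/2$ within threads. The linear term in the representation of \citet{Chiang18} for the $k$-th APE is then $(2n)^{-1}\sum_{g,i}X_{ig,k}(Y_{ig}-1/2)$. Its variance is at least $1/(32G)$ for every word, however long the threads are.

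Two steps avoid this loss. First, we remove $B_g$ from the score by a weighted demeaning that is compatible with the nonlinear link. Second, we use the fact that one residual vector cannot be aligned with many nearly orthogonal covariates. If $V$ holds $r$ demeaned covariates of one thread, then with high probability, simultaneously for all $u\in[-1,1]^{\bar n}$,
\begin{equation}\label{eq:budget}
\|V'u\|^2\le \bar n\|V\|^2\lesssim \bar n(\bar n+r).
\end{equation}
Bounding the coordinates one by one would give $\bar n^2r$. Thus dependence can inflate the variance of any given score by the factor $\bar n$, but the total inflation over all scores is also only of order $\bar n$. For instance, our results cover $p=n^2$, $\bar n=s=n^{0.45}$ and $G=n^{0.55}$. Here $s=G^{9/11}$ is far above $\sqrt G$.

\section{Background and Literature Review}

\subsection{Contributions}
Theorem \ref{thm:main} gives a uniform Bahadur representation and bootstrap validity with unbounded cluster sizes and a dense inverse Hessian. It also bounds the length of the intervals. It allows any degree of dependence among the covariates through an index $d$, which equals one in the example above and never needs to exceed $\bar n$. The dependence among outcomes does not enter $d$. Theorem \ref{thm:minimax} determines the minimax average length for each $d$, with no logarithmic gap. Theorem \ref{thm:pilot} provides an estimator of the coefficient whose squared error is additive in sparsity and cluster size. Remark \ref{rem:compare} compares our conditions with those of \citet{Chiang18}, including the respects in which they are not weaker.

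\subsection{Relations to the Literature}
The closest work is \citet{Chiang18}, which builds on \citet{BCCW18}. We take the problem and the multiplier cluster bootstrap from there. For one APE and i.i.d.\ data, \citet{HW18} avoid a sparse inverse Hessian by using balancing weights in the manner of \citet{JM14} and \citet{AIW18}. We adopt this idea and add cluster-level criteria that tie the weights for different APEs together.

Debiased inference on low-dimensional targets in high-dimensional marginal models is studied by \citet{XS22}, \citet{Huey25} and \citet{Ye26}. The last of these works at rate $\sqrt G$ with bounded clusters. Growing clusters are allowed in linear models by \citet{BCHK16}, whose rates multiply sparsity by a measure of dependence, and by \citet{LCL22}, who specify a random effects structure. In fixed dimension, \citet{HL19} use the condition $\bar n^2/n\to0$, and \citet{YTT26} obtain root-$G$ inference for arbitrary cluster sizes. \citet{KS23} prove impossibility results for a mean with large clusters. We are not aware of an earlier additive condition, or of a minimax result, for high-dimensional APEs under unrestricted outcome dependence.

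Several of our tools are borrowed. The demeaned score is an estimating equation in the sense of \citet{LZ86}, with the weighted demeaning familiar from fixed effects Logit \citep[see][]{HN04}. Iterative hard thresholding is from \citet{BD09}, its use with an enlarged support from \citet{JTK14}, and its combination with trimmed gradients from \citet{LLC19}. The orthogonality of the squared residual is well known \citep[see][]{NR18}. The sparsity term in our lower bound adapts the method of \citet{CG17}; see \citet{CGM23} for binary outcomes. Hiding a shift in rare events goes back to \citet{BS56} and is used for simultaneous intervals for means in \citet{Widths27}. Here the rare events must also preserve the Logit form exactly.

\subsection{Notations}
Let $[p]=\{1,\dots,p\}$ and $L=\log(p\vee n)$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The number of nonzero entries of $v$ is $\|v\|_0$, and $v_T$ is $v$ with its entries outside $T$ set to zero. The standard basis vectors are $e_k$, and $\one$ is a vector of ones. The logistic function $\Lambda$ and its derivative $\Lambda'$ act coordinatewise.

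Limits are taken as $G\to\infty$, and all claims are for sufficiently large $G$. The constants $c,C$ and those implicit in $\lesssim$ depend only on the fixed constants in the hypotheses. The symbols $o$, $\op$ and $\Op$ are uniform over the laws considered.

\subsection{Outline}
Section \ref{sec:overview} describes the procedure and Section \ref{sec:main} states the main results. Section \ref{sec:nuisance} treats the nuisance parameters and Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{An Overview}\label{sec:overview}

We observe independent clusters $(Y_g,X_g)$, $g\in[G]$, of nonrandom sizes $n_g$. Put $n=\sum_gn_g$ and $\bar n=\max_gn_g$. The outcome $Y_g$ lies in $[0,1]^{n_g}$, the matrix $X_g\in\mathbb R^{n_g\times p}$ has rows $X_{ig}'$, and
\[
\E[Y_g\mid X_g]=\Lambda(X_g\beta^0).
\]
The conditional law of $Y_g$ is otherwise free. In particular, its dependence structure may vary with $X_g$ and with $g$. The targets are
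\[
\alpha_k=\beta^0_k\tau,\qquad \tau=\frac1n\sum_{g=1}^G\sum_{i=1}^{n_g}\E\Lambda'(X_{ig}'\beta^0).
\]
Write $\eps_g(\beta)=Y_g-\Lambda(X_g\beta)$, $\eps_g=\eps_g(\beta^0)$, $w_g(\beta)=\Lambda'(X_g\beta)$, $\bar w_g(\beta)=\one'w_g(\beta)/n_g$ and $D_g(\beta)=\mathrm{diag}(w_g(\beta))$.

\subsection{Estimation and Inference Procedures}
The procedure has two versions, and every result below holds for both.
\begin{itemize}
\item \emph{Pooled.} Set $J=[p]$, $V_g=X_g$ and $Q_g(\beta)=I$.
\item \emph{Within.} Let $J^c$ be the known set of covariates that are constant within clusters, such as the intercept. Set
\[
V_g=(I-\one\one'/n_g)X_g,\qquad Q_g(\beta)=\bar w_g(\beta)I-w_g(\beta)\one'/n_g .
\]
\end{itemize}
The APEs of interest are indexed by an arbitrary nonempty set $A\subset J$. The procedure uses four numbers: sparsity bounds $s$ on $J$ and $s_0$ on $J^c$, the dependence index $d$, and a bound $m\ge\bar n$ that also reflects the tails of the covariates. They are specified in Section \ref{sec:main}. The basic rate is
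\begin{equation}\label{eq:rho}
\rho=\frac{(ds+ms_0)L}{n}.
\end{equation}
Finally, let $\psi_{ig}(\beta)=\{Y_{ig}-\Lambda(X_{ig}'\beta)\}^2+Y_{ig}(1-Y_{ig})$.

\begin{algorithm}[APE estimator]\label{alg:ape}
Partition $[G]$, without using the data, into $\calG_1,\calG_2,\calG_3$, containing $N_1,N_2,N_3$ observations with $|N_j-n/3|\le \bar n$.
\begin{enumerate}
\item On $\calG_1$, compute $\hat\beta$ by Algorithm \ref{alg:pilot}.
\item From $\hat\beta$ and $(X_g)_{g\in\calG_2}$, compute weights $\hat\omega_{gk}\in\mathbb R^{n_g}$ by Algorithm \ref{alg:weights}.
\item For $k\in A$, set $\hat\alpha_k=\hat\tau\widetilde\beta_k$, where
\[
\widetilde\beta_k=\hat\beta_k+\frac1{N_2}\sum_{g\in\calG_2}\hat\omega_{gk}'\eps_g(\hat\beta),\qquad
\hat\tau=\frac1{N_3}\sum_{g\in\calG_3}\sum_{i=1}^{n_g}\psi_{ig}(\hat\beta).
\]
\end{enumerate}
\end{algorithm}

The cluster scores and their estimates are zero on $\calG_1$ and are otherwise
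\begin{align*}
\varphi_{gk}&=\frac{\tau}{N_2}\hat\omega_{gk}'\eps_g,&
\hat\varphi_{gk}&=\frac{\hat\tau}{N_2}\hat\omega_{gk}'\eps_g(\hat\beta),&& g\in\calG_2,\\
\varphi_{gk}&=\frac{\beta_k^0}{N_3}\sum_i\{\psi_{ig}(\beta^0)-\tau\},&
\hat\varphi_{gk}&=\frac{\hat\beta_k}{N_3}\sum_i\{\psi_{ig}(\hat\beta)-\hat\tau\},&& g\in\calG_3.
\end{align*}

\begin{algorithm}[Simultaneous intervals via multiplier cluster bootstrap]\label{alg:boot}
Set $\hat\sigma_k^2=\sum_g\hat\varphi_{gk}^2$. Draw i.i.d.\ standard normal $\xi_1,\dots,\xi_G$ independently of the data. Let $c_a$ be the conditional $(1-a)$-quantile of $\max_{k\in A}|\sum_g\xi_g\hat\varphi_{gk}|/\hat\sigma_k$. Report the intervals $\hat\alpha_k\pm c_a\hat\sigma_k$, $k\in A$. A joint hypothesis on $(\alpha_k)_{k\in A}$ is rejected if some hypothesized value lies outside its interval.
\end{algorithm}

\section{Main Theoretical Results}\label{sec:main}

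Fix positive constants $c_1,C_1$ and a sequence $\Delta_G=o(1)$. Define
\[
M_g(\beta)=Q_g(\beta)D_g(\beta),\qquad H(\beta)=\frac1{N_2}\sum_{g\in\calG_2}\E[V_g'M_g(\beta)V_g].
\]
Let $\Theta$ be the inverse of the $J\times J$ block of $H(\beta^0)$, padded with zeros, and let $\theta^k=\Theta e_k$. The inverse exists by Lemma \ref{lem:curv}.

\begin{assumption}[Parameters]\label{a:par}
$\|\beta^0\|\le C_1$, and $\E\bar w_g(\beta^0)=\tau$ for every $g$.
\end{assumption}

\begin{assumption}[Sparsity and growth]\label{a:sparse}
$\|\beta_J^0\|_0\le s$ and $\|\beta^0_{J^c}\|_0\le s_0$ for integers $1\le s_0\le s$. Moreover $\bar n\le m$, $1\le d\le m$ and $msL=o(n)$.
\end{assumption}

\begin{assumption}[Covariates]\label{a:cov}
The following hold for all $g$ and $i$.
\begin{enumerate}
\item For every unit vector $v$, $\E(X_{ig}'v)^4\le C_1$, $\E\|X_gv\|^2\ge c_1n_g$ and $\E\|V_gv\|^2\ge c_1n_g\|v_J\|^2$.
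\item For every orthogonal projection $\Pi$ on $\mathbb R^p$, $\E\|V_g\Pi\|^4\le C_1(m+d\,\mathrm{rank}\,\Pi)^2$.
\item $\sum_g\Pr(\calE_g^c)\le\Delta_G$, where
\[
\calE_g=\Big\{\max_{k\in J}\Big(\|V_ge_k\|^2\vee\frac{\|V_g\theta^k\|^2}{\|\theta^k\|^2}\Big)\le C_1m\Big\}.
\]
\end{enumerate}
\end{assumption}

Let $\mathcal P_G$ be the class of laws satisfying these assumptions. No sparsity is imposed on $\Theta$. Part (1) of Assumption \ref{a:cov} gives
\begin{equation}\label{eq:mom}
\E\|V_gv\|^4\le\E\|X_gv\|^4\le C_1n_g^2\|v\|^4 .
\end{equation}
Bounding the operator norm by the Frobenius norm shows that part (2) then always holds with $d=\bar n$. Part (2) therefore measures the dependence among covariates and does not restrict it. The next lemma gives $d=1$ when the unit-level components are conditionally independent, as in Section \ref{sec:motivation}.

\begin{lemma}[Two-level designs]\label{lem:design}
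Let $X_{ig}=B_g+R_{ig}$, with $B_g=0$ in the pooled version. Suppose that, given some cluster-level variable $Z_g$, the $R_{ig}$ split into independent blocks of at most $d$ units, and that $\E[\exp\{(R_{ig}'v)^2/C_2\}\mid Z_g]\le e$ for all unit $v$. Then parts (2) and (3) of Assumption \ref{a:cov} hold with $m=\bar n+dL$, $\Delta_G=2/n$, and any $C_1$ exceeding a constant that depends only on $C_2$.
\end{lemma}

Let $\calF$ be generated by the data in $\calG_1$ and the covariates in $\calG_2$. Put $\sigma_k^2=\sum_g\E[\varphi_{gk}^2\mid\calF]$.

\begin{theorem}[Main result]\label{thm:main}
Let Assumptions \ref{a:par}--\ref{a:cov} hold, and choose the tuning constants as in Theorem \ref{thm:pilot}.
\begin{enumerate}
\item Given $\calF$, the vectors $(\varphi_{gk})_{k\in A}$ are independent across $g$ and centered, and
\[
\max_{k\in A}\Big|\hat\alpha_k-\alpha_k-\sum_{g=1}^G\varphi_{gk}\Big|=\Op(\rho).
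\]
\item Let $\underline\sigma>0$ be a nonrandom sequence such that $\min_{k\in A}\sigma_k\ge\underline\sigma$ with probability $1-o(1)$. If
\begin{equation}\label{eq:rate}
(ds+ms_0)L^{3/2}+mL^{5/2}=o(n\underline\sigma),
\end{equation}
then
\[
\sup_{a\in(0,1)}\Big|\Pr\Big(\max_{k\in A}\frac{|\hat\alpha_k-\alpha_k|}{\hat\sigma_k}\le c_a\Big)-(1-a)\Big|=o(1).
\]
One may take $\underline\sigma=c/\sqrt n$ whenever
\begin{equation}\label{eq:nondeg}
\Var(Y_g\mid X_g)\succeq c_1D_g(\beta^0)\quad\text{almost surely for all }g.
\end{equation}
\item With probability $1-o(1)$,
\[
\frac1{|A|}\sum_{k\in A}\hat\sigma_k^2\lesssim\frac{d+m/|A|}{n}.
\]
\item For each $a\in(0,1)$ there is a constant $C_a$ such that the intervals $\hat\alpha_k\pm C_a(\hat\sigma_k\sqrt L+\rho)$, $k\in A$, cover simultaneously with probability at least $1-a$. This requires neither \eqref{eq:rate} nor \eqref{eq:nondeg}.
\end{enumerate}
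\end{theorem}

For fixed $a$, a union bound gives $c_a\lesssim\sqrt L$. By part (3), the bootstrap intervals therefore have average length $O(\sqrt{dL/n})$ as soon as $|A|\ge m/d$. A few individual intervals may be longer. Condition \eqref{eq:nondeg} bounds the covariance only from below, so it allows common shocks that correlate all outcomes in a cluster.

\begin{lemma}[Variance estimator]\label{lem:var}
Under Assumptions \ref{a:par}--\ref{a:cov},
\[
\max_{k\in A}\Big\{\sum_g(\hat\varphi_{gk}-\varphi_{gk})^2\Big\}^{1/2}+\max_{k\in A}|\hat\sigma_k-\sigma_k|=\Op(\rho/\sqrt L).
\]
\end{lemma}

\begin{remark}[Comparison with the bounded-cluster theorem]\label{rem:compare}
Suppose that $\bar n$ is bounded and the $X_{ig}$ have a common marginal law. Use the pooled version with $d=\bar n$ and $s_0=1$. Let $M=M_{G,1}\vee M_{G,2}$ be the bound on the $2q$-th moments of the envelopes in Assumption 5.3 of \citet{Chiang18}. By Markov's inequality, our Assumption \ref{a:cov}(3) holds with $m=\bar nM^2G^{1/q}L$. Under \eqref{eq:nondeg}, condition \eqref{eq:rate} becomes
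\[
sL^{3/2}=o(\sqrt G)\quad\text{and}\quad M^4L^7=o(G^{1-2/q}).
\]
Both follow from rate conditions invoked in that paper's proofs, and together they give $msL=o(n)$. Thus heavy tails remain allowed, while sparsity of the auxiliary regressions and the empirical sparse eigenvalue conditions are no longer needed. The equality in Assumption \ref{a:par} makes each cluster score centered, which the central limit step of that paper also uses.

There are three respects in which our result is not a literal generalization. We impose the moment and eigenvalue bounds cluster by cluster, not on average. Our variance condition \eqref{eq:nondeg} is conditional on the covariates. Our estimator splits the sample and has design-dependent scores, so with bounded clusters its intervals may be longer by a constant factor.
\end{remark}

Call a family of intervals $(I_k)_{k\in A}$ \emph{honest} if
\[
\liminf_{G\to\infty}\inf_{\Pr\in\mathcal P_G}\Pr(\alpha_k\in I_k\text{ for all }k\in A)\ge1-a .
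\]

\begin{theorem}[Optimal length]\label{thm:minimax}
Fix $a\in(0,1/2)$ and $\epsilon\in(0,1/4)$. Let the first covariate be an intercept, $A=\{2,\dots,p\}\subset J$ and $s_0=1$. Suppose that $p\ge n$, $p^\epsilon\le s\le p^{1/2-\epsilon}$ and $\bar n\lesssim n/G$, and that $d$ and all $n_g/d$ are integers with $n_g/d\ge2$. Let $m=\bar n+dL$ satisfy $msL=o(n)$. Let $\Delta_G\ge2/n$, and let $c_1^{-1}$ and $C_1$ exceed a sufficiently large absolute constant. Put
\[
\mathcal L=\sqrt{\frac{d\log p}{n}}+\frac{ds\log p}{n}+\frac{\log p}{G}.
\]
Then every honest family satisfies
\[
\sup_{\Pr\in\mathcal P_G}\E\Big[\frac1{|A|}\sum_{k\in A}|I_k|\Big]\gtrsim\mathcal L,
\]
and there is an honest family whose average length is always at most $C\mathcal L$.
\end{theorem}

\begin{remark}[Sharpness]
Take $d=1$. In the setting of Theorem \ref{thm:minimax}, honest intervals of average length $O(\sqrt{\log p/n})$ exist if and only if $s+\bar n=O(\sqrt{n/\log p})$. The laws used in the lower bound have binary outcomes and, for $d=1$, satisfy \eqref{eq:nondeg}. In this setting \eqref{eq:rate} reads $sL^{3/2}+\bar nL^{5/2}=o(\sqrt n)$. It is therefore sharp up to logarithms in both $s$ and $\bar n$.
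\end{remark}

The results of this section are proved in Appendix \ref{app:main}.

\section{Nuisance Parameters}\label{sec:nuisance}

Fix an integer $K\ge2$. Let $\mathcal H(z)$ keep the $Ks$ entries of $z$ in $J$ and the $Ks_0$ entries in $J^c$ that are largest in absolute value (all entries of a block if it has fewer), and set the others to zero. Define
\[
\calT=\{T\subset[p]:|T\cap J|\le(K+1)s,\ |T\cap J^c|\le(K+1)s_0\},\qquad \|v\|_\calT=\max_{T\in\calT}\|v_T\|.
\]

\subsection{Two-Phase Thresholding and Estimation of $\beta^0$}
For a constant $\kappa\in(0,1]$, consider the scores
\[
S_g^{(1)}(\beta)=X_g'\eps_g(\beta),\qquad
S_g^{(2)}(\beta)=V_g'Q_g(\beta)\eps_g(\beta)+\kappa\{S_g^{(1)}(\beta)\}_{J^c}.
\]
The first identifies $\beta^0$ globally but carries the cluster-level noise. The second benefits from \eqref{eq:budget}, but we control its mean only near $\beta^0$. We therefore use them in turn.

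Put $r_1=2msL/n$, $r_2=\rho$ and $t_j=\lceil r_j^{-1/4}\rceil$. Note that $m/n\le r_2\le r_1=o(1)$. Choose disjoint batches of clusters $\mathcal B_{jt}\subset\calG_1$, for $j=1,2$ and $t\in[t_j]$, whose numbers of observations $N_{jt}$ satisfy
\[
0\le N_{jt}-\frac{n}{12(t_j-t+1)^2}\le m.
\]
This is possible because the total is at most $\pi^2n/36+m(t_1+t_2)=\pi^2n/36+o(n)<N_1$. The \emph{trimmed sum} of a list of numbers is the sum that remains after the $\lceil3L\rceil$ numbers largest in absolute value are deleted. It is zero if none remain.

\begin{algorithm}[Two-phase thresholding]\label{alg:pilot}
Start from $\beta=0$ and fix a step size $\eta>0$. For $j=1$ and then $j=2$, and for $t=1,\dots,t_j$:
\begin{enumerate}
\item let $\hat F$ be $N_{jt}^{-1}$ times the coordinatewise trimmed sum of $S_g^{(j)}(\beta)$ over $g\in\mathcal B_{jt}$;
\item replace $\beta$ by $\mathcal H(\beta+\eta\hat F)$.
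\end{enumerate}
Let $\hat\beta$ be the final value.
\end{algorithm}

\begin{theorem}\label{thm:pilot}
Under Assumptions \ref{a:par}--\ref{a:cov}, there are constants $\kappa,\eta,K$, depending only on $c_1$ and $C_1$, such that $\|\hat\beta-\beta^0\|^2\lesssim\rho$ with probability at least $1-6/n$.
\end{theorem}

\subsection{Balancing Weights}
Write $\hat D_g=D_g(\hat\beta)$. For $g\in\calG_2$, let $\omega_g$ denote an $n_g\times|A|$ matrix with columns $\omega_{gk}$. Define the imbalance
\[
b_k(\omega)=e_k-\frac1{N_2}\sum_{g\in\calG_2}V_g'\hat D_g\omega_{gk}.
\]

\begin{algorithm}[Balancing weights]\label{alg:weights}
Subject to $(X_g-V_g)'\hat D_g\omega_g=0$ for all $g\in\calG_2$, let $\hat\omega$ be the minimizer, of least Euclidean norm, of the convex function
\[
\calN(\omega)=\max\bigg\{\frac{\max_k\|b_k(\omega)\|_\calT^2}{\rho},\ \frac{\max_k\sum_g\|\omega_{gk}\|^2}{n},\ \frac{\max_{g,k}\|\omega_{gk}\|^2}{m},\ \frac{\sum_gn_g\|\omega_g\|^2}{n(m+d|A|)}\bigg\}.
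\]
\end{algorithm}

The first two terms control the bias. The third limits the influence of any one cluster. The fourth involves the operator norm of $\omega_g$ and transfers \eqref{eq:budget} from the covariates to the weights.

\begin{theorem}\label{thm:weights}
Under the conditions of Theorem \ref{thm:pilot}, $\calN(\hat\omega)\lesssim1$ with probability $1-o(1)$.
\end{theorem}

Both theorems are proved in Appendix \ref{app:nuisance}.

\section{Conclusion}\label{sec:conclusion}

When covariates vary idiosyncratically within clusters, unrestricted dependence among outcomes adds the cluster size to the sparsity in the remainder of the APE estimators. This permits simultaneous inference at the root-$n$ rate, on average over the APEs, until either quantity is about $\sqrt n$, and no further. Our procedure takes the bounds $s,s_0,d,m$ as inputs, and its tuning constants depend on $c_1$ and $C_1$. We have not studied data-driven choices or finite-sample performance. We also leave open the best logarithmic factors in \eqref{eq:rate} and the optimal dependence on $s_0$.

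\appendix

\section{Orthogonalization of the Score}\label{app:orth}

In the within version, $\one'Q_g=0$, and $M_g=\bar w_gD_g-w_gw_g'/n_g$ is symmetric with $M_g\one=0$. Every column of $X_g-V_g$ is a multiple of $\one$. Hence, in both versions and at every $\beta$,
\begin{equation}\label{eq:alg}
M_g=D_gQ_g'=M_g',\qquad M_gX_g=M_gV_g,\qquad \|Q_g\|\le1,\qquad\|M_g\|\le1.
\end{equation}
The columns of $V_g$ outside $J$ vanish, and $\|\eps_g(\beta)\|^2\le n_g$. With $\delta=\beta^0-\beta$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\eps_g(\beta)=\eps_g+D_g(\beta)X_g\delta+\mathcal R_g(\beta),\qquad|\mathcal R_{ig}(\beta)|\le(X_{ig}'\delta)^2.
\end{equation}
In particular $\E\|\mathcal R_g(\beta)\|^2\le C_1n_g\|\delta\|^4$.

Next, $(y-\lambda)^2+y(1-y)=y(1-\lambda)^2+(1-y)\lambda^2$. Therefore $\psi_{ig}\in[0,1]$ and
\begin{equation}\label{eq:psi}
\begin{split}
&\E[\psi_{ig}(\beta)\mid X_g]=\Lambda'(X_{ig}'\beta^0)+\{\Lambda(X_{ig}'\beta)-\Lambda(X_{ig}'\beta^0)\}^2,\\
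&|\psi_{ig}(\beta)-\psi_{ig}(\beta^0)|\le|X_{ig}'\delta|.
\end{split}
\end{equation}
Thus $\psi_{ig}$ is an orthogonal score for $\tau$ that needs no auxiliary regression.

\section{Bootstrap Validity under High-level Assumptions}

\begin{lemma}\label{lem:high}
Suppose that, on an $\calF$-measurable event of probability $1-o(1)$ and conditionally on $\calF$, the vectors $(\zeta_{gk})_{k\in A}$ are independent and centered, with $\sum_g\E[\zeta_{gk}^2\mid\calF]=1$ and $|\zeta_{gk}|\le b$, where $b^2L^5=o(1)$. Put $T_0=\max_k|\sum_g\zeta_{gk}|$. Let $\hat T$ and $\hat\zeta_{gk}$ be functions of the data with
\[
\hat T-T_0=\op(L^{-1/2}),\qquad\max_k\sum_g(\hat\zeta_{gk}-\zeta_{gk})^2=\op(L^{-2}).
\]
Then the conditional $(1-a)$-quantile $c_a$ of $W=\max_k|\sum_g\xi_g\hat\zeta_{gk}|$ satisfies $\sup_a|\Pr(\hat T\le c_a)-(1-a)|=o(1)$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the conditional covariance of $\sum_g\zeta_g$, and let $\Gamma$ be the distribution function of the sup-norm of $N(0,\Sigma)$. By Lemma \ref{lem:gauss}(1), $\Gamma(T_0)$ converges in law to the uniform distribution on $[0,1]$. By Lemma \ref{lem:gauss}(2), $\Gamma(\hat T)=\Gamma(T_0)+\op(1)$.

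Lemma \ref{lem:bern} gives
\[
\max_{j,k}\Big|\sum_g\zeta_{gj}\zeta_{gk}-\Sigma_{jk}\Big|=\Op(b\sqrt L+b^2L)=\op(L^{-2}).
\]
By Lemma \ref{lem:gauss}(3), the distribution function of $W_0=\max_k|\sum_g\xi_g\zeta_{gk}|$ given the data is uniformly within $\op(1)$ of $\Gamma$. The Gaussian maximal inequality gives $\E[|W-W_0|\mid\text{data}]=\sqrt L\,\op(L^{-1})$. By Markov's inequality and Lemma \ref{lem:gauss}(2), the conditional distribution function $\hat\Gamma$ of $W$ satisfies $\sup_t|\hat\Gamma(t)-\Gamma(t)|=\op(1)$. Hence both $\hat\Gamma(\hat T)$ and $\hat\Gamma(\hat T-)$ are asymptotically uniform. The claim follows from
\[
\{\hat\Gamma(\hat T)<1-a\}\subset\{\hat T\le c_a\}\subset\{\hat\Gamma(\hat T-)\le1-a\}.\qedhere
\]
\end{proof}

\section{Proofs for Results in Section \ref{sec:main}}\label{app:main}

\subsection{Proof for Lemma \ref{lem:design}}
For a unit vector $v$ we have $\|V_gv\|^2\le\sum_i(R_{ig}'v)^2$. H\"older's inequality within blocks and conditional independence across blocks give $\E\exp\{\|V_gv\|^2/(C_2d)\}\le e^{n_g/d}$. Hence
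\[
\Pr\{\|V_gv\|^2>C_2(n_g+dt)\}\le e^{-t},\qquad t>0.
\]
Taking $t=3L$ and a union bound over at most $2pG$ events proves part (3). The unit sphere in the range of a rank-$r$ projection $\Pi$ has a $1/2$-net of at most $5^r\le e^{2r}$ points. The norm $\|V_g\Pi\|$ is at most twice the maximum of $\|V_gv\|$ over this net. Thus
\[
\Pr\{\|V_g\Pi\|^2>4C_2(n_g+2dr+dt)\}\le e^{-t},
\]
and integration proves part (2).\qed

\subsection{Proof for Theorem \ref{thm:main} and Lemma \ref{lem:var}}
Put $\delta=\beta^0-\hat\beta$. By Theorems \ref{thm:pilot} and \ref{thm:weights}, the $\calF$-measurable event
\[
\Omega=\{\|\delta\|^2\le C\rho,\ \calN(\hat\omega)\le C\}
\]
has probability $1-o(1)$. We work on $\Omega$ and use $mL/n\le\rho=o(1)$ throughout. The support of $\delta$ belongs to $\calT$. Since $\delta$ is independent of the clusters outside $\calG_1$, Markov's inequality gives
\begin{equation}\label{eq:markov}
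\sum_{g\notin\calG_1}\|X_g\delta\|^2=\Op(n\rho),\qquad\sum_{g\in\calG_2}\|\mathcal R_g(\hat\beta)\|^2=\Op(n\rho^2).
\end{equation}
The weights are $\calF$-measurable, so the scores are conditionally independent. They are centered by $\E[\eps_g\mid X_g]=0$ on $\calG_2$, and by \eqref{eq:psi} and Assumption \ref{a:par} on $\calG_3$. On $\Omega$ we have $|\hat\omega_{gk}'\eps_g|\le\sqrt m\|\hat\omega_{gk}\|\lesssim m$, and so
\begin{equation}\label{eq:jump}
\max_{g,k}|\varphi_{gk}|\lesssim m/n.
\end{equation}

\medskip\noindent\textbf{Step 1: Part (1).}
By \eqref{eq:taylor} and the constraint in Algorithm \ref{alg:weights},
\[
\widetilde\beta_k-\beta_k^0=\frac1{N_2}\sum_{g\in\calG_2}\hat\omega_{gk}'\eps_g-b_k(\hat\omega)'\delta+\frac1{N_2}\sum_{g\in\calG_2}\hat\omega_{gk}'\mathcal R_g(\hat\beta).
\]
The second term is at most $\|b_k(\hat\omega)\|_\calT\|\delta\|\lesssim\rho$ in absolute value. The third is $\Op(\rho)$ uniformly in $k$, by Cauchy--Schwarz, the bound $\sum_g\|\hat\omega_{gk}\|^2\lesssim n$ and \eqref{eq:markov}. Since $\sum_g(\hat\omega_{gk}'\eps_g)^2\lesssim nm$, Lemma \ref{lem:bern} shows that the first term is $\Op(\sqrt{mL/n})$ uniformly in $k$. In particular $\max_k|\widetilde\beta_k-\beta^0_k|=\Op(\sqrt\rho)$.

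Let $\chi=N_3^{-1}\sum_{g\in\calG_3}\sum_i\{\psi_{ig}(\beta^0)-\tau\}$. It has mean zero and variance $O(m/n)$. Given $\hat\beta$, \eqref{eq:psi} shows that $\hat\tau-\tau-\chi$ has mean $O(\|\delta\|^2)$ and variance $O(m\|\delta\|^2/n)=O(\rho^2)$. Therefore
\begin{equation}\label{eq:tau}
\hat\tau-\tau=\chi+\Op(\rho)=\Op(\sqrt\rho).
\end{equation}
Part (1) now follows from
\[
\hat\alpha_k-\alpha_k=\tau(\widetilde\beta_k-\beta_k^0)+\beta_k^0(\hat\tau-\tau)+(\hat\tau-\tau)(\widetilde\beta_k-\beta_k^0).
\]

\medskip\noindent\textbf{Step 2: Lemma \ref{lem:var}.}
On $\calG_2$, use $\|\hat\omega_{gk}\|^2\lesssim m$ and $\|\eps_g(\hat\beta)-\eps_g\|\le\|X_g\delta\|$. On $\calG_3$, use \eqref{eq:psi} and $n_g\le m$. In both cases Cauchy--Schwarz gives, for all $k$,
\[
(\hat\varphi_{gk}-\varphi_{gk})^2\lesssim\frac m{n^2}\big\{n_g(\hat\tau-\tau)^2+n_g\|\delta\|^2+\|X_g\delta\|^2\big\}.
\]
By \eqref{eq:markov} and \eqref{eq:tau}, the sum of the right side over $g\notin\calG_1$ is $\Op(m\rho/n)=\Op(\rho^2/L)$. This bounds the first term in the lemma.

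Put $x_k=(\sum_g\varphi_{gk}^2)^{1/2}$ and $u=m\sqrt L/n$. By \eqref{eq:jump} and Lemma \ref{lem:bern}, with probability $1-o(1)$, $|x_k^2-\sigma_k^2|\lesssim\sigma_ku+u^2$ for all $k$. If $\sigma_k\ge u$, use $|x_k-\sigma_k|\le|x_k^2-\sigma_k^2|/\sigma_k$. Otherwise use $|x_k-\sigma_k|\le|x_k^2-\sigma_k^2|^{1/2}$. In either case $|x_k-\sigma_k|\lesssim u\le\rho/\sqrt L$. The triangle inequality bounds $|\hat\sigma_k-x_k|$ by the first term, and the lemma follows.

\medskip\noindent\textbf{Step 3: Parts (3) and (4).}
Since $\hat\tau$ and $\psi_{ig}$ lie in $[0,1]$,
\[
\sum_{k\in A}\hat\sigma_k^2\le\frac1{N_2^2}\sum_{g\in\calG_2}n_g\|\hat\omega_g\|^2+\frac{\|\hat\beta\|^2}{N_3^2}\sum_{g\in\calG_3}n_g^2\lesssim\frac{m+d|A|}n.
\]
This is part (3). By \eqref{eq:jump} and Lemma \ref{lem:bern}, with probability $1-o(1)$,
\begin{equation}\label{eq:lin}
\Big|\sum_g\varphi_{gk}\Big|\lesssim\sigma_k\sqrt L+mL/n\quad\text{for all }k\in A.
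\end{equation}
With Steps 1 and 2 this gives $|\hat\alpha_k-\alpha_k|\le C\hat\sigma_k\sqrt L+\Op(\rho)$ uniformly in $k$, which proves part (4).

\medskip\noindent\textbf{Step 4: Bootstrap validity.}
We apply Lemma \ref{lem:high} with $\zeta_{gk}=\varphi_{gk}/\sigma_k$, $\hat\zeta_{gk}=\hat\varphi_{gk}/\hat\sigma_k$, $\hat T=\max_k|\hat\alpha_k-\alpha_k|/\hat\sigma_k$ and $b=Cm/(n\underline\sigma)$. Condition \eqref{eq:rate} says that $b^2L^5=o(1)$ and $\rho/\underline\sigma=o(L^{-1/2})$. By Lemma \ref{lem:var}, uniformly in $k$,
\[
\Big\{\sum_g(\hat\zeta_{gk}-\zeta_{gk})^2\Big\}^{1/2}\le\frac1{\sigma_k}\Big\{\sum_g(\hat\varphi_{gk}-\varphi_{gk})^2\Big\}^{1/2}+\Big|\frac{\hat\sigma_k}{\sigma_k}-1\Big|=\op(L^{-1}).
\]
By \eqref{eq:lin}, $T_0=\Op(\sqrt L)$. Part (1) then gives $\hat T-T_0=\Op(\rho/\underline\sigma)+\op(L^{-1})T_0=\op(L^{-1/2})$, as required.

\medskip\noindent\textbf{Step 5: The lower bound on $\sigma_k$.}
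Assume \eqref{eq:nondeg} and write $D_g=D_g(\beta^0)$. Sums in this step are over $\calG_2$. Markov's inequality for $X_{ig}'\beta^0$ gives $\tau\gtrsim1$. Hence $\sigma_k^2\gtrsim y_k/n$, where $y_k=N_2^{-1}\sum_g\hat\omega_{gk}'D_g\hat\omega_{gk}$.

Given $\hat\beta$, the nonnegative variables $1_{\calE_g}\|V_ge_k\|^2$ and $1_{\calE_g}\|(\hat D_g-D_g)V_ge_k\|^2$ are at most $C_1m$. Their means are $O(n_g)$ and $O(n_g\|\delta\|^2)$, by Cauchy--Schwarz and the fourth moment bound. All the events $\calE_g$ occur with probability at least $1-\Delta_G$. So Lemma \ref{lem:bern} gives, with probability $1-o(1)$ and for all $k$,
\[
\sum_g\|V_ge_k\|^2\lesssim n,\qquad\sum_g\|(\hat D_g-D_g)V_ge_k\|^2\lesssim n\rho.
\]
Since $|e_k'b_k(\hat\omega)|\lesssim\sqrt\rho$, Cauchy--Schwarz yields
\[
\frac12\le\frac1{N_2}\sum_g(V_ge_k)'\{D_g+(\hat D_g-D_g)\}\hat\omega_{gk}\le C\sqrt{y_k}+C\sqrt\rho.
\]
Thus $\min_ky_k\gtrsim1$, which completes the proof.\qed

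\subsection{Proof for Theorem \ref{thm:minimax}}
Here $L=\log p\le s$ and $m\le|A|$, so $\sqrt{(d+m/|A|)L/n}+\rho\lesssim\mathcal L$. By Theorem \ref{thm:main}(3), the intervals in Theorem \ref{thm:main}(4) have average length at most $C\mathcal L$ with probability $1-o(1)$. Replacing them by single points when this fails proves the upper bound.

For the lower bound, each cluster is formed from $n_g/d$ \emph{base units}, each repeated $d$ times. Apart from the intercept, the base covariates will be i.i.d., centered and sub-Gaussian with an absolute constant. Their covariance $\Sigma$ will satisfy $\|\Sigma-I\|=o(1)$. In the within version $\E\|V_gv\|^2=(n_g-d)v_A'\Sigma v_A$, and $n_g-d\ge n_g/2$. Together with Lemma \ref{lem:design}, this verifies Assumption \ref{a:cov} in both versions. The coefficients will be $s$-sparse with norm $o(1)$. All the laws below therefore belong to $\mathcal P_G$.

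\medskip\noindent\textbf{Step 1: Two families of laws.}
Let $\nu=\lfloor\sqrt s\rfloor$ and $h=c_0\max\{\sqrt{dL/n},\,L/G\}$, where $c_0\in(0,1)$ is chosen below. Since $d\le m$, $1/G\le m/n$ and $msL=o(n)$, we have $\nu h=o(1)$. In particular $\nu h\le1/8$. Let the base covariates in $A$ be independent random signs. For each $T\subset A$ with $|T|\le\nu$ we construct a law $\Pr_T$ with $\beta^0=h\sum_{j\in T}e_j$ such that
\begin{equation}\label{eq:KL}
\mathrm{KL}(\Pr_{T\setminus\{k\}}\,\|\,\Pr_T)\le12c_0L\quad\text{for all }k\in T.
\end{equation}

If $h=c_0\sqrt{dL/n}$, let the base outcomes be conditionally independent Bernoulli variables. Two Bernoulli laws whose log-odds differ by $h$ have divergence at most $h^2/8$. There are $n/d$ base units, so \eqref{eq:KL} holds.

If $h=c_0L/G$, we place the signal in rare clusters. For nonempty $U\subset A$ and a sign vector $x$, put
\[
f_U(x)=\sum_{U'\subset U}(-1)^{|U\setminus U'|}\Lambda\Big(h\sum_{j\in U'}x_j\Big),\qquad\pi_U=2\,|U|!\,h^{|U|}.
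\]
By inclusion--exclusion,
\begin{equation}\label{eq:mobius}
\Lambda\Big(h\sum_{j\in T}x_j\Big)=\frac12+\sum_{\emptyset\ne U\subset T}f_U(x).
\end{equation}
On the strip $|\mathrm{Im}\,z|\le1$ we have $\mathrm{Re}\,e^{-z}>0$, so $|\Lambda(z)|\le1$. Cauchy's estimate gives $|\Lambda^{(j)}|\le j!$ on $\mathbb R$. Since $f_U$ is a $|U|$-fold difference of $\Lambda$ with increments $\pm h$, it follows that $|f_U|\le\pi_U/2$. Moreover, for $k\in T$,
\[
\sum_{\emptyset\ne U\subset T}\pi_U\le2\sum_{j\ge1}(\nu h)^j\le\frac12,\qquad
\sum_{U:\,k\in U\subset T}\pi_U\le2h\sum_{j\ge1}j(\nu h)^{j-1}\le3h.
\]

Under $\Pr_T$, each cluster draws a type independently of its covariates. The type is $U$ with probability $\pi_U$ for $\emptyset\ne U\subset T$, and is $\emptyset$ otherwise. Given the type and the covariates, the base outcomes are independent Bernoulli variables. A unit with covariates $x$ has mean $1/2+f_U(x)/\pi_U$ under type $U$, and mean $1/2$ under type $\emptyset$. By \eqref{eq:mobius}, the Logit model holds exactly. Type $\emptyset$ has probability at least $1/2$, which also gives \eqref{eq:nondeg} when $d=1$.

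The law of a cluster given its type does not depend on $T$. In passing from $T\setminus\{k\}$ to $T$, only type $\emptyset$ loses probability, and it loses at most $3h$. So the law of each cluster under $\Pr_T$ is at least $1-6h$ times its law under $\Pr_{T\setminus\{k\}}$. The divergence is then at most $-G\log(1-6h)\le12Gh$, which is \eqref{eq:KL}.

\medskip\noindent\textbf{Step 2: The terms $\sqrt{dL/n}$ and $L/G$.}
Draw $T$ uniformly among the $\nu$-element subsets of $A$, and draw $k$ uniformly from $T$. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $(T,k,\text{data})$ when the data follow $\Pr_{T\setminus\{k\}}$ and $\Pr_T$, respectively. Consider the event
\[
\mathcal A=\{\sup I_k<h/5,\text{ and }\sup I_j\ge h/5\text{ for all }j\in T\setminus\{k\}\}.
\]
Given $T$ and the data, at most one value of $k$ satisfies this description. Under $\mathbb Q$, $k$ remains uniform on $T$ given $T$ and the data, so $\mathbb Q(\mathcal A)\le1/\nu$. The data processing inequality and \eqref{eq:KL} give
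\[
\mathbb P(\mathcal A)\log\nu\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2\le12c_0L+\log2 .
\]
Since $\log\nu\ge\epsilon L/3$, the choice $c_0=\epsilon/200$ gives $\mathbb P(\mathcal A)\le1/4$.

Under $\mathbb P$ we have $\alpha_k=0$, and $\alpha_j\ge h\Lambda'(1/8)\ge h/5$ for $j\in T\setminus\{k\}$. An honest family covers with $\mathbb P$-probability at least $1/2$. If it covers and $\mathcal A$ fails, then $0\in I_k$ and $\sup I_k\ge h/5$. Hence $\E_{\mathbb P}|I_k|\ge h/20$. Given the set $T\setminus\{k\}$, the index $k$ is independent of the data and uniform on the rest of $A$, which has at least $|A|/2$ elements. So under one of the laws $\Pr_{T\setminus\{k\}}$ the expected average length is at least $h/40$.

\medskip\noindent\textbf{Step 3: The term $dsL/n$.}
In this step the base units $(Y,X)$ are i.i.d. Under $\Pr_0$, the covariates in $A$ are independent standard normal and $y=2Y-1$ is an independent random sign.

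Fix $k\in A$ and let $Z$ collect the covariates in $A\setminus\{k\}$. Choose $s-1$ disjoint blocks in $A\setminus\{k\}$, each of size $B=\lfloor(p-2)/(s-1)\rfloor$. Let $u$ have one entry equal to $\lambda$ in each block and zeros elsewhere, where $\lambda^2=\epsilon dL/(3n)$. Then $\|u\|^2=(s-1)\lambda^2=o(1)$. Under $\Pr_u$, the pair $(y,X_k)$ has the same law as under $\Pr_0$, and
\[
Z\mid y,X_k\sim N((y+X_k)u,\,I).
\]
By Bayes' rule, the log-odds of $Y=1$ given $X$ equal $2u'Z-2\|u\|^2X_k$. The Logit model thus holds with an $s$-sparse coefficient of norm $o(1)$. Since $\tau\to1/4$, we have $\alpha_k\le-\|u\|^2/4$.

Let $\bar\Pr$ be the uniform mixture of the laws $\Pr_u$. For two such vectors $u$ and $\tilde u$,
\[
\E_0\Big[\frac{d\Pr_u}{d\Pr_0}\frac{d\Pr_{\tilde u}}{d\Pr_0}\Big]=\big[\E_0\exp\{(y+X_k)^2u'\tilde u\}\big]^{n/d}\le\exp(3nu'\tilde u/d).
\]
The inequality holds because $0\le u'\tilde u=o(1)$ and $\E_0e^{t(y+X_k)^2}=(1-2t)^{-1/2}e^{t/(1-2t)}\le e^{3t}$ for small $t\ge0$. For independent uniform $u$ and $\tilde u$, the ratio $u'\tilde u/\lambda^2$ is binomial with parameters $s-1$ and $1/B$. Since $s/B\lesssim p^{-2\epsilon}$,
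\[
1+\chi^2(\bar\Pr\,\|\,\Pr_0)\le(1+p^\epsilon/B)^{s-1}=1+o(1).
\]
So $\bar\Pr$ and $\Pr_0$ are within $o(1)$ in total variation, uniformly in $k$. Honesty then gives
\[
\Pr_0\big(0\in I_k,\ \inf I_k\le-(s-1)\lambda^2/4\big)\ge1-2a-o(1).
\]
Hence $\E_0|I_k|\gtrsim dsL/n$ for every $k\in A$. Together with Step 2, this proves the theorem.\qed

\section{Proofs for Results in Section \ref{sec:nuisance}}\label{app:nuisance}

\subsection{Proof for Theorem \ref{thm:pilot}}
\mbox{}

\noindent\textbf{Step 1: The mean scores.}
Put $F_g^{(j)}(\beta)=\E S_g^{(j)}(\beta)/n_g$ and $\delta=\beta^0-\beta$. We show that, for a suitable $\kappa$, there are constants $0<R_2\le R_1=C_1$ such that
\begin{equation}\label{eq:mono}
\delta'F_g^{(j)}(\beta)\ge c\|\delta\|^2\quad\text{and}\quad\|F_g^{(j)}(\beta)\|\le C\|\delta\|\qquad\text{if }\|\delta\|\le R_j.
\end{equation}
We have $F_g^{(1)}(\beta)=\Sigma_g\delta$, where $\Sigma_g=n_g^{-1}\int_0^1\E[X_g'D_g(\beta+t\delta)X_g]\,dt$. For $\|\delta\|\le C_1$, the eigenvalues of $\Sigma_g$ lie in $[c,C]$ by Lemma \ref{lem:curv} and \eqref{eq:mom}. This settles $j=1$.

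By \eqref{eq:alg} and \eqref{eq:taylor},
\[
F_g^{(2)}(\beta)=n_g^{-1}\E[V_g'M_g(\beta)V_g]\delta+\kappa(\Sigma_g\delta)_{J^c}+n_g^{-1}\E[V_g'Q_g(\beta)\mathcal R_g(\beta)].
\]
The inner product of the last term with a unit vector $v$ is at most $n_g^{-1}\E[\|V_gv\|\|\mathcal R_g(\beta)\|]\lesssim\|\delta\|^2$. This gives the upper bound in \eqref{eq:mono}. With Lemma \ref{lem:curv} it also gives
\[
\delta'F_g^{(2)}(\beta)\ge c\|\delta_J\|^2+\kappa c\|\delta_{J^c}\|^2-\kappa C\|\delta_J\|\|\delta_{J^c}\|-C\|\delta\|^3.
\]
For $\kappa=1\wedge(c/C)^2$, the right side is at least $\kappa c\|\delta\|^2/2-C\|\delta\|^3$. So \eqref{eq:mono} holds for $j=2$ with $R_2=C_1\wedge\kappa c/(4C)$.

Let $F$ be any convex combination of the $F_g^{(j)}$ over $g$. With the constants of \eqref{eq:mono} and $\eta=c/C^2$, expanding the square gives
\begin{equation}\label{eq:contract}
\|\beta+\eta F(\beta)-\beta^0\|^2\le(1-\eta c)\|\delta\|^2\qquad\text{if }\|\delta\|\le R_j.
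\end{equation}
Choose $K$ so large that $\gamma=\{1+(K-1)^{-1/2}\}\sqrt{1-\eta c}<1$.

\medskip\noindent\textbf{Step 2: The noise.}
Let $T\in\calT$, and let $\Pi_T$ be the projection on the coordinates in $T$. For every $\beta$, \eqref{eq:mom} shows that each coordinate of $S_g^{(1)}(\beta)$ has second moment $O(n_gm)$. Hence $\E\|S_g^{(1)}(\beta)_T\|^2\lesssim n_gms$. By Assumption \ref{a:cov}(2),
\[
\E\|S_g^{(2)}(\beta)_T\|^2\lesssim n_g\E\|V_g\Pi_T\|^2+n_gms_0\lesssim n_g(ds+ms_0).
\]
In both phases the bound is $O(n_g\,nr_j/L)$.

At step $(j,t)$ the current $\beta$ is independent of the batch. Put $F=\sum_{g\in\mathcal B_{jt}}n_gF_g^{(j)}/N_{jt}$. Apply Lemma \ref{lem:trim}, conditionally on $\beta$, to every coordinate at every step. The total failure probability is at most $3p(t_1+t_2)e^{-3L}\le6/n$. Outside the failure event, summing the squared bounds over the coordinates in $T$ gives
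\begin{equation}\label{eq:noise}
\|\hat F-F(\beta)\|_\calT^2\lesssim\frac{nr_j}{N_{jt}}\lesssim r_j(t_j-t+1)^2
\end{equation}
at every step.

\medskip\noindent\textbf{Step 3: The recursion.}
Let $x_t$ be the distance from $\beta^0$ after $t$ steps of phase $j$. If $x_{t-1}\le R_j$, then Lemma \ref{lem:ht}, \eqref{eq:contract} and \eqref{eq:noise} give
\[
x_t\le\gamma x_{t-1}+C\sqrt{r_j}\,(t_j-t+1).
\]
Since $t_j\sqrt{r_j}=o(1)$, induction shows that $x_t\le R_j$ for all $t$, provided $x_0\le R_j$. In that case
\[
x_{t_j}\le\gamma^{t_j}R_j+C\sqrt{r_j}\sum_{l\ge0}(l+1)\gamma^l\lesssim\sqrt{r_j}.
\]
Phase 1 starts at distance $\|\beta^0\|\le R_1$ and so ends at distance $O(\sqrt{r_1})\le R_2$. Phase 2 therefore ends at distance $O(\sqrt\rho)$.\qed

\subsection{Proof for Theorem \ref{thm:weights}}
Condition on the data in $\calG_1$, on the event $\|\hat\beta-\beta^0\|^2\le C\rho$. Sums are over $\calG_2$. By Lemma \ref{lem:curv}, $\|\Theta\|\lesssim1$. Consider
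\[
\omega^*_{gk}=1_{\calE_g}\,Q_g(\hat\beta)'V_g\theta^k.
\]
These weights satisfy the constraint by \eqref{eq:alg}. It suffices to bound the four terms of $\calN(\omega^*)$.

\medskip\noindent\textbf{Step 1: Size of the weights.}
By the definition of $\calE_g$, $\|\omega_{gk}^*\|^2\lesssim m$. By \eqref{eq:mom}, $\E\|\omega^*_{gk}\|^2\lesssim n_g$. Lemma \ref{lem:bern} then gives $\max_k\sum_g\|\omega_{gk}^*\|^2\lesssim n+mL\lesssim n$ with probability $1-o(1)$.

Let $\Pi$ project on the span of $\{\theta^k:k\in A\}$. Then $\|\omega_g^*\|\le\|V_g\Pi\|\|\Theta\|$. By Assumption \ref{a:cov}(2), the fourth term of $\calN(\omega^*)$ has mean $O(1)$ and variance $O(\sum_gn_g^2/n^2)=o(1)$. By Chebyshev's inequality it is $O(1)$ with probability $1-o(1)$.

\medskip\noindent\textbf{Step 2: Mean of the imbalance.}
We have $b_k(\omega^*)=e_k-N_2^{-1}\sum_gz_{gk}$, where $z_{gk}=1_{\calE_g}V_g'M_g(\hat\beta)V_g\theta^k$. Since $H(\beta^0)\theta^k=e_k$,
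\[
\E b_k(\omega^*)=\{H(\beta^0)-H(\hat\beta)\}\theta^k+\frac1{N_2}\sum_g\E[1_{\calE_g^c}V_g'M_g(\hat\beta)V_g\theta^k].
\]
The first term has norm $O(\sqrt\rho)$ by Lemma \ref{lem:curv}. For a unit vector $v$, H\"older's inequality and \eqref{eq:mom} give
\[
\sum_g\E[1_{\calE_g^c}\|V_gv\|\|V_g\theta^k\|]\lesssim\sum_gn_g\Pr(\calE_g^c)^{1/2}\le\sqrt{nm\Delta_G}.
\]
So the second term has norm $O(\sqrt{m/n})=O(\sqrt\rho)$.

\medskip\noindent\textbf{Step 3: Fluctuation of the imbalance.}
Each coordinate satisfies $|e_l'z_{gk}|\le1_{\calE_g}\|V_ge_l\|\|V_g\theta^k\|\lesssim m$. Put $v_{kl}=\sum_g\E(e_l'z_{gk})^2$. For $T\in\calT$,
\[
\sum_{l\in T}v_{kl}\le\sum_g(\E\|V_g\Pi_T\|^4)^{1/2}(\E\|V_g\theta^k\|^4)^{1/2}\lesssim n(m+ds).
\]
By Lemma \ref{lem:bern}, with probability $1-o(1)$, $|\sum_ge_l'(z_{gk}-\E z_{gk})|^2\lesssim v_{kl}L+m^2L^2$ for all $k$ and $l$. Summing over $l\in T$ and using $msL\le n$ gives
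\[
\max_k\|b_k(\omega^*)-\E b_k(\omega^*)\|_\calT^2\lesssim\frac{(m+ds)L}n+\frac{mL}{n}\cdot\frac{msL}{n}\lesssim\rho .
\]
With Step 2, this bounds the first term of $\calN(\omega^*)$.\qed

\section{Technical Lemmas}

\begin{lemma}[Curvature]\label{lem:curv}
Let Assumption \ref{a:cov}(1) hold. For every $R>0$ there is $c_R>0$ such that, for $\|\beta\|\le R$ and all $g$ and $v$,
\[
\E[v'X_g'D_g(\beta)X_gv]\ge c_Rn_g\|v\|^2,\qquad\E[v'V_g'M_g(\beta)V_gv]\ge c_Rn_g\|v_J\|^2 .
\]
Moreover $\|H(\beta)-H(\beta^0)\|\lesssim\|\beta-\beta^0\|$.
\end{lemma}

\begin{proof}
Let $\|v\|=1$ and $w_i=\Lambda'(X_{ig}'\beta)$. We have $w_i\ge\Lambda'(t)$ unless $|X_{ig}'\beta|>t$, an event of probability at most $C_1R^4/t^4$. By Cauchy--Schwarz,
\[
\sum_i\E[w_i(X_{ig}'v)^2]\ge\Lambda'(t)\,n_g(c_1-C_1R^2/t^2).
\]
A large $t$ gives the first inequality, and also the second in the pooled version.

In the within version we may assume $v=v_J$. With $\Delta_{ij}=(X_{ig}-X_{jg})'v$,
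\[
v'V_g'M_g(\beta)V_gv=\frac1{2n_g}\sum_{i,j}w_iw_j\Delta_{ij}^2,\qquad\|V_gv\|^2=\frac1{2n_g}\sum_{i,j}\Delta_{ij}^2.
\]
Since $\E\Delta_{ij}^4\le16C_1$, the same truncation gives the lower bound $\Lambda'(t)^2n_g(c_1-CR^2/t^2)$.

Finally, let $\delta=\beta^0-\beta$. Replacing $\beta$ by $\beta^0$ changes $w_i$ by at most $|X_{ig}'\delta|$, and changes $w_iw_j$ by at most $|X_{ig}'\delta|+|X_{jg}'\delta|$. Cauchy--Schwarz gives $|v'\{H(\beta)-H(\beta^0)\}v|\lesssim\|\delta\|$ in both versions. This suffices because $H$ is symmetric.
\end{proof}

\begin{lemma}[Thresholding]\label{lem:ht}
Under Assumption \ref{a:sparse}, for every $z\in\mathbb R^p$,
\[
\|\mathcal H(z)-\beta^0\|\le\{1+(K-1)^{-1/2}\}\|z-\beta^0\|_\calT .
\]
\end{lemma}

\begin{proof}
Let $U$ be the set of kept indices, $U_0$ the support of $\beta^0$, and $T=U\cup U_0\in\calT$. Then $\mathcal H(z)-\beta^0=(z-\beta^0)_T-z_{U_0\setminus U}$. If an index of $U_0\cap J$ is dropped, then $(U\setminus U_0)\cap J$ has at least $(K-1)s$ elements. Each of them carries an entry at least as large in absolute value as each of the at most $s$ dropped entries in $U_0\cap J$. The same holds in $J^c$ with $s_0$. Hence
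\[
(K-1)\|z_{U_0\setminus U}\|^2\le\|z_{U\setminus U_0}\|^2\le\|(z-\beta^0)_T\|^2.\qedhere
\]
\end{proof}

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
Let $z_g$ be independent, with $|z_g|\le b$ and $v=\sum_g\E z_g^2$. With probability at least $1-2e^{-t}$,
\[
\Big|\sum_g(z_g-\E z_g)\Big|\le\sqrt{2vt}+2bt.
\]
If $z_g\ge0$, then $v\le b\sum_g\E z_g$, so on the same event $\sum_gz_g\le2\sum_g\E z_g+3bt$.
\end{lemma}

Except in the next proof, we use this classical inequality with $t=3L$. It then holds for $O(p^2)$ sums at once with probability $1-o(1)$.

\begin{lemma}[Trimmed sums]\label{lem:trim}
Let $z_g$ be finitely many independent variables with $v=\sum_g\E z_g^2<\infty$. Let $Z$ be their sum after the $l\ge1$ terms largest in absolute value are deleted. With probability at least $1-3e^{-l}$, $|Z-\sum_g\E z_g|\le11\sqrt{vl}$.
\end{lemma}

\begin{proof}
Assume $v>0$. Put $b=3\sqrt{v/l}$ and $\tilde z_g=z_g1\{|z_g|\le b\}$. Since $\sum_g\Pr(|z_g|>b)\le l/9$, the probability that at least $l$ terms exceed $b$ in absolute value is at most $(l/9)^l/l!\le(e/9)^l\le e^{-l}$. Otherwise all such terms are deleted, and $|Z-\sum_g\tilde z_g|\le lb$. Also $|\sum_g\E(z_g-\tilde z_g)|\le v/b$. Lemma \ref{lem:bern} with $t=l$ bounds $|\sum_g(\tilde z_g-\E\tilde z_g)|$ by $\sqrt{2vl}+2bl$. Adding the three bounds gives the claim.
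\end{proof}

\begin{lemma}[Gaussian approximation]\label{lem:gauss}
Let $\Sigma$ be a covariance matrix of dimension at most $p$ with unit diagonal. Let $\Gamma_\Sigma$ be the distribution function of the sup-norm of $N(0,\Sigma)$. The following hold with an absolute constant $C$.
\begin{enumerate}
\item If $\zeta_1,\dots,\zeta_G$ are independent and centered, $\|\zeta_g\|_\infty\le b$, and $\sum_g\zeta_g$ has covariance $\Sigma$, then
\[
\sup_t\Big|\Pr\Big(\Big\|\sum_g\zeta_g\Big\|_\infty\le t\Big)-\Gamma_\Sigma(t)\Big|\le C\{b^2\log^5(2pG)\}^{1/4}.
\]
\item $\Gamma_\Sigma$ is Lipschitz with constant $C\sqrt{\log(2p)}$.
\item If a covariance matrix $\widetilde\Sigma$ differs from $\Sigma$ by at most $\Delta\in(0,1)$ in each entry, then
\[
\sup_t|\Gamma_{\widetilde\Sigma}(t)-\Gamma_\Sigma(t)|\le C\Delta^{1/3}\{1\vee\log(2p/\Delta)\}^{2/3}.
\]
\end{enumerate}
\end{lemma}

These are, in order, Theorem 2.1 of \citet{CCKK22}, Nazarov's inequality as stated in Lemma A.1 of \citet{CCK17}, and Theorem 2 of \citet{CCK15}. Each is applied to the vector stacked with its negative. In (1), the summands are $\sqrt G\zeta_g$ and the envelope parameter is $2b\sqrt G$.

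\end{document}
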